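# Single-Trajectory Distributionally Robust Reinforcement Learning with Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust reinforcement learning (DRRL) certifies a policy against perturbations of the rows of a transition table. That table contains only the state variables the learner records. We ask what the certificate is worth when the environment has further variables that leave no trace in training, and the same Cressie–Read ball is placed around the rows of the complete environment. Hidden variables can store unused radius, and a certified return of nearly $1/(1-\gamma)$ can fall to $O(\log\frac1{1-\gamma})$.

We determine the effect exactly. One stopping-time inequality characterizes the trajectory laws that can arise. The best valid certificate solves a new Bellman equation and can be learned model-free from a single trajectory. It equals the usual certificate if and only if the usual dual variables satisfy a pathwise inequality. As $\gamma\to1$, its two leading terms depend on the divergence only through its Rényi radius. The second term has order $(1-\gamma)^{-1/3}$, with a coefficient given by the first zero of the Airy function.

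## 1 Introduction

DRRL guards against a mismatch between training and deployment by allowing each transition distribution to move within a divergence ball. Liang et al. (2024) proposed an algorithm, DRQ, that learns the resulting worst-case value from one trajectory for the Cressie–Read family. It maintains a dual variable $\eta$ and two running moments for each state-action pair. The learned value serves as a lower bound on the return after the environment shifts.

This bound depends on what has been called a state. A gust of wind may form before it moves a robot, and a machine may lose several safeguards before it stops. Usually one omits such variables if the recorded process is Markov without them. In that case no amount of training data can detect them, and they have no effect on non-robust learning. The data-processing inequality even suggests that omitting them is safe for robust learning, since marginalization cannot increase a divergence.

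That reasoning is valid for only one step. A shift can act on the omitted variables for some time before anything recorded changes. This leads to our question:

*If the recorded process is exactly the nominal MDP, but the Cressie–Read shift acts on a richer state, what return can be guaranteed, and when is it the value that DRQ is designed to learn?*

### 1.1 Our Contributions

We answer this question for every finite MDP, every order $k>1$, every radius and every deterministic history-dependent policy.

1. We characterize the observable effect of a shift on an arbitrary hidden state by a stopping-time inequality (Theorem 3.2). This determines the range of robust values consistent with the training data.
2. We derive a Bellman equation for the lower end of this range. An optimal policy needs one real number of memory (Theorem 3.4), and a one-timescale algorithm learns the value to any prescribed accuracy from a single trajectory (Theorem 3.6).
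3. We give a necessary and sufficient condition for the usual certificate to survive hidden state. It is stated in terms of the dual table that DRQ already maintains (Theorem 3.5).
4. For stationary policies with an irreducible chain, we find the first two terms of the sharp certificate as $\gamma\to1$, under a nondegeneracy condition (Theorem 4.1). Both are common to all Cressie–Read balls of a given Rényi radius.

### 1.2 Related Work

**Robust MDPs and model-free DRRL:** Rectangular robust MDPs go back to Iyengar (2005) and Nilim & El Ghaoui (2005). For $(s,a)$-rectangular sets, letting the adversary depend on the history does not change the optimal value; see also Wang et al. (2023). Recent model-free results include finite-time bounds for $\chi^2$ balls (Mandal et al., 2025) and total variation balls (Jiao & Li, 2026), and a central limit theorem for an approximate robust equation (Wang & Zhang, 2026). All of them place the ball around the transitions of the recorded state.

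**Composition of divergences:** Rényi divergences compose adaptively (Mironov, 2017; Feldman & Zrnic, 2021). The necessity half of Theorem 3.2 is the supermartingale argument of Feldman & Zrnic, combined with optional stopping. The new half is the exact converse. Its proof splits a prior into posteriors, a device of Aumann & Maschler (1995).

**Dynamic risk and budgeted adversaries:** Recursive evaluations are known to depend on the timing of information (Strzalecki, 2013). Iancu et al. (2015) compare nested and static risk measures on a fixed filtration, whereas we optimize over its enlargements. Hansen et al. (2006), Chow et al. (2015) and Mannor et al. (2016) postulate adversaries with a budget shared across time. Here a budget arises from purely rectangular constraints. A running target as policy memory appears in Bäuerle & Ott (2011). Hidden variables with memory also matter in confounded policy evaluation (Kausik et al., 2024), where, unlike here, they influence the logged actions. We know of no earlier sharp bound over hidden refinements of a robust MDP.

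**Airy corrections:** Cube-root corrections involving the Airy zero occur for time-inhomogeneous branching Brownian motion and Fisher–KPP fronts (Maillard & Zeitouni, 2016; Nolen et al., 2015). These works suggested the test functions in Appendix D.

## 2 Preliminary

### 2.1 Discounted MDPs

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and $\gamma\in(0,1)$. Write
$$M=\frac1{1-\gamma},\qquad G_T=\sum_{t<T}\gamma^tr(s_t,a_t),\qquad G=G_\infty .$$
A *policy* $\pi$ maps each history $(s_0,\dots,s_t)$ to an action. Its nominal value is $V^\pi_{\rm nom}(s)=\mathbb E[G\mid s_0=s]$. A *behavior policy*, used to collect data, may also randomize.

### 2.2 Distributionally Robust MDPs

Fix $k>1$ and $\rho>0$, and set
$$k_*=\frac k{k-1},\qquad c=(1+k(k-1)\rho)^{1/k},\qquad \kappa=k_*\log c .$$
Let $\|X\|_{j,p}=(\mathbb E_p|X|^j)^{1/j}$ and $f_k(t)=(t^k-kt+k-1)/(k(k-1))$. The Cressie–Read ball around $p$ consists of the laws $q\ll p$ with $\mathbb E_pf_k(q/p)\le\rho$, or equivalently $\|q/p\|_{k,p}\le c$. It is also the ball of radius $\kappa$ for the Rényi divergence of order $k$.

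**Lemma 2.1** (Duchi & Namkoong, 2021). *The minimum of $\mathbb E_qX$ over the ball around $p$ equals $\sup_{\eta\in\mathbb R}\{\eta-c\|(\eta-X)_+\|_{k_*,p}\}$.*

The target of DRQ is therefore the solution of
$$Q^\star(s,a)=r(s,a)+\gamma\max_\eta\big\{\eta-c\|(\eta-V^\star)_+\|_{k_*,P_{s,a}}\big\},\qquad V^\star=\max_aQ^\star(\cdot,a).\tag{1}$$
For a stationary policy $\pi$, fixing $a=\pi(s)$ gives its usual robust value $V^\pi$.

### 2.3 Refinements

A *refinement* $\mathcal R$ consists of a finite set $\mathcal Y$ of hidden states, initial laws $\nu(\cdot\mid s)$ on $\mathcal Y$, and a kernel $\widehat P$ from $(\mathcal S\times\mathcal Y)\times\mathcal A$ to $\mathcal S\times\mathcal Y$. Policies do not see the hidden state, and rewards do not depend on it. We require that, under every behavior policy,
$$\Pr(s_{t+1}=\cdot\mid s_0,a_0,\dots,s_t,a_t)=P_{s_t,a_t}.$$
Thus all refinements generate identically distributed training data.

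A *perturbation* of $\mathcal R$ replaces each row of $\widehat P$ by a member of its ball and leaves $\nu$ unchanged. Let $V^\pi_{\mathcal R}(s)$ be the infimum of the expected return over perturbations. The largest certificate valid for every refinement is
$$\underline V^\pi(s)=\inf_{\mathcal R}V^\pi_{\mathcal R}(s).$$
Taking $\mathcal Y$ to be a singleton shows that $\underline V^\pi\le V^\pi$ for stationary $\pi$.

## 3 Distributionally Robust $Q$-learning with Hidden State

We first show that the gap between $V^\pi$ and $\underline V^\pi$ can be almost the whole horizon. We then compute $\underline V^\pi$, decide when the gap vanishes, and give a learning algorithm.

### 3.1 Failure of the Usual Certificate

**Proposition 3.1.** *For every $k>1$, $\rho>0$ and $\gamma$, there is a two-state, one-action MDP with a state $s$ such that*
$$V^\star(s)\ge M-1,\qquad \underline V(s)\le 2+\frac{2\log M}{\log c}.$$

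*Proof.* Let $m=1+\lceil2\log M/\log c\rceil$. State $s$ pays $1$ and moves to an absorbing zero-reward state with probability $e^{-\kappa m}$. By Hölder's inequality, every law in the ball has failure probability at most $c^{1-m}\le M^{-2}$. Hence $V^\star(s)\ge(M^{-1}+M^{-2})^{-1}\ge M-1$.

Now attach $m$ independent Bernoulli$(e^{-\kappa})$ bits to each date $t\ge1$, drawn at times $t-m+1,\dots,t$. A working system fails at date $t$ exactly when all bits of that date equal one. The hidden state holds the bits already drawn for future dates and a clock stopped at $m$. Bits drawn at nonpositive times belong to the initial hidden state. This is a refinement.

Forcing one bit to equal one has a likelihood ratio of $k$-norm $e^{\kappa/k_*}=c$. A perturbation can therefore force the bits of date $m$, one per transition. The return is then at most $m$. ∎

### 3.2 Attainable Trajectory Laws

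Fix $\pi$, $s_0$ and a horizon $T$, and let $\mathbb P$ be the nominal law of $(s_1,\dots,s_T)$. Martingales and stopping times refer to the filtration of the recorded states. For a $\mathbb P$-martingale $L=(L_t)_{t\le T}$, define
$$N(L)=\max_{\tau\le T}\|c^{-\tau}L_\tau\|_{k,\mathbb P},$$
where $\tau$ ranges over stopping times.

**Theorem 3.2.** *A law $\mathbb Q$ of $(s_1,\dots,s_T)$ arises under $\pi$ from some perturbation of some refinement if and only if $\mathbb Q\ll\mathbb P$ and its likelihood-ratio martingale satisfies $N(L)\le1$.*

The usual adversary must obey the bound $c$ at every step. With hidden state it can save radius and spend it later, but it cannot borrow. The stopping times also prevent radius saved on one observed branch from being spent on another. The proof, in Appendix A, constructs the hidden state backward in time as a sequence of noisy forecasts.

**Corollary 3.3.** *Let $v^\pi_T(s)=\min\{\mathbb E[L_TG_T]:L\ge0,\ L_0=1,\ N(L)\le1\}$. Then*
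$$v_T^\pi\le\underline V^\pi\le v^\pi_T+\gamma^TM.$$
*Moreover, the closure of $\{V^\pi_{\mathcal R}(s):\mathcal R\text{ a refinement}\}$ is the interval $[\underline V^\pi(s),V^\pi_{\rm nom}(s)]$.*

### 3.3 The Bellman Equation

Let $\mathcal L$ be the class of functions $\Lambda:\mathcal S\times\mathbb R\to\mathbb R$ that are nondecreasing and $1$-Lipschitz in $\eta$ and satisfy $(\eta-M)_+\le\Lambda(s,\eta)\le\eta_+$. Define
$$(\mathcal B\Lambda)(s,\eta)=\min_{a\in\mathcal A,\ \theta\in\mathbb R}\Big\{(\eta-r(s,a)-\gamma\theta)_++\gamma c\|\Lambda(\cdot,\theta)\|_{k_*,P_{s,a}}\Big\}.\tag{2}$$

**Theorem 3.4.** *The operator $\mathcal B$ has a unique fixed point $\Lambda^\star$ in $\mathcal L$. Put*
$$\underline Q(s,a)=r(s,a)+\gamma\max_\theta\big\{\theta-c\|\Lambda^\star(\cdot,\theta)\|_{k_*,P_{s,a}}\big\}.\tag{3}$$
*Then $\max_\pi\underline V^\pi(s)=\max_a\underline Q(s,a)$, and the following policy is optimal.*

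- *At time $0$, choose $(a,\theta)$ maximizing (3), play $a$ and store $\theta$.*
- *Later, in state $s$ with stored number $\eta$, choose $(a,\theta)$ minimizing (2) for $\Lambda^\star$, play $a$ and store $\theta$.*

Equation (3) is (1) with the hinge $(\eta-V^\star(s))_+$ replaced by the curve $\Lambda^\star(s,\eta)$. We do not need $\gamma c<1$, because $\mathcal B$ contracts horizontal shifts of these curves by the factor $\gamma$. The proof is in Appendix B.

### 3.4 A Test Based on the Dual Variable

Fix a stationary policy $\pi$ and write $r(s)$ and $P(s,s')$ for its reward and kernel. Let $W(s)$ be the smallest return along a path from $s$ whose transitions all have positive probability. Call $\eta$ *dual optimal* at $s$ if it maximizes $\eta-c\|(\eta-V^\pi)_+\|_{k_*,P(s,\cdot)}$.

**Theorem 3.5.** *We have $\underline V^\pi(s_0)=V^\pi(s_0)$ if and only if there are a set $U\ni s_0$ and dual optimal values $\eta(s)$, $s\in U$, with the following property. Whenever $s\in U$ and $P(s,s')>0$, either $\eta(s)\le W(s')$, or*
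$$s'\in U\quad\text{and}\quad\eta(s)\ge r(s')+\gamma\eta(s').\tag{4}$$

In words, the temporal-difference error of the dual table must be nonpositive on every possible transition, except those after which the return is sure to reach $\eta(s)$. The proof is in Appendix B.3.

### 3.5 Algorithmic Design

DRQ tracks the moment $\mathbb E(\eta-V)_+^{k_*}$ at one moving value of $\eta$. Equation (2) calls for the corresponding moment along a whole curve. Let $\bar\eta=cM/(c-1)$, the bound on the dual variable used by Liang et al. For a mesh $\Delta>0$, let $\Theta=\{0,\Delta,2\Delta,\dots\}\cap[0,\bar\eta]$. Given a table $Z$ on $\mathcal S\times\mathcal A\times\Theta$, define
$$\Lambda_Z(s,\eta)=\min_{a\in\mathcal A,\ \theta\in\Theta}\big\{(\eta-r(s,a)-\gamma\theta)_++\gamma cZ(s,a,\theta)^{1/k_*}\big\}.$$

> **Algorithm 1: Robust $Q$-learning with hidden state**
>
> Initialize $Z(s,a,\theta)=\theta^{k_*}$. For $n=0,1,\dots$:
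>
> 1. Observe $(s_n,a_n,s_{n+1})$. Let $\zeta$ be the reciprocal of the number of visits to $(s_n,a_n)$, including this one.
> 2. Simultaneously for all $\theta\in\Theta$, set $Z(s_n,a_n,\theta)\leftarrow(1-\zeta)Z(s_n,a_n,\theta)+\zeta\,\Lambda_Z(s_{n+1},\theta)^{k_*}$.
> 3. Report $Q_n(s,a)=r(s,a)+\gamma\max_{\theta\in\Theta}\{\theta-cZ(s,a,\theta)^{1/k_*}\}$.

**Theorem 3.6.** *Suppose every state-action pair is visited infinitely often almost surely. Then almost surely, for every pair,*
$$\underline Q-\frac{\gamma\Delta}{1-\gamma}\le\liminf_nQ_n\le\limsup_nQ_n\le\underline Q .$$

The behavior policy is otherwise arbitrary, and the discretization error is on the safe side. The proof is in Appendix C.

## 4 Long Horizons

### 4.1 A Common Expansion for the Cressie–Read Family

Fix a stationary policy whose kernel $P$ is irreducible. Let $\psi(\beta)$ be the logarithm of the Perron eigenvalue of the matrix $e^{-\beta r(s)}P(s,s')$. Let $-a_1=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

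**Theorem 4.1.** *Suppose $\beta>0$ solves $\beta\psi'(\beta)-\psi(\beta)=\kappa$ and $\sigma^2:=\psi''(\beta)>0$. Put $g=-\psi'(\beta)$. Then for every $s$, as $\gamma\to1$,*
$$\underline V^\pi(s)=\frac g{1-\gamma}+(1+o(1))\,a_1\left(\frac{\sigma^2}{2\beta(1-\gamma)}\right)^{1/3}.$$

The hypothesis holds for all small $\rho$ whenever the nominal asymptotic variance $\psi''(0)$ is positive. The proof is in Appendix D.

By the Donsker–Varadhan formula (Dembo & Zeitouni, 1998, Section 3.1), $g$ is the worst average reward among stationary Markov laws whose KL rate is at most $\kappa$. Over long horizons, hidden state thus turns every Cressie–Read ball into a KL-rate ball. Both terms depend on $(k,\rho)$ only through
$$\kappa=\frac{\log(1+k(k-1)\rho)}{k-1}.$$
Since $\kappa\sim k\rho$ as $\rho\to0$, the larger of two orders gives the lower certificate at a small common radius. This is opposite to the tendency Liang et al. report for the usual value.

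### 4.2 A Worked Example

Take two states with rewards $0$ and $1$, both rows equal to $(\frac12,\frac12)$, and $k=2$. Suppose $\alpha=\sqrt{2\rho}<1$. Solving (1) gives the same unique dual optimum at both states,
$$\eta=\frac{1-\gamma\alpha}{2(1-\gamma)}+\frac1{2\alpha}.$$
It exceeds both robust values, and hence both values of $W$. Condition (4) reads $(1-\gamma)\eta\ge1$. The usual certificate therefore survives hidden state exactly when
$$\gamma\alpha^2+\alpha\le1-\gamma .$$
For $\gamma=0.9$ the threshold is $\rho\approx0.0043$.

As $\gamma\to1$, the usual certificate predicts a loss of $\alpha/2$ per step. By Theorem 4.1, the sharp loss is $\frac12-g$, where $g<\frac12$ solves $\mathrm{KL}(g\,\|\,\frac12)=\log(1+\alpha^2)$. The ratio of the two losses tends to $\sqrt2$ as $\rho\to0$, so the discrepancy persists at small radii and without rare events.

## 5 Conclusion

A single trajectory does not determine the Cressie–Read robust value of the environment that generated it, even when the trajectory is exactly Markov. It determines an interval. We characterized the lower end, showed how to optimize and learn it, and identified when it equals the target of DRQ. We have not treated randomized target policies, orders $k\le1$, hidden state spaces of prescribed size, or finite-sample rates for Algorithm 1.

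# Appendix

Appendix A characterizes the attainable laws. Appendix B derives the Bellman equation and the dual test. Appendix C analyzes Algorithm 1, and Appendix D proves the long-horizon expansion.

## A Attainable Trajectory Laws

### A.1 A Splitting Lemma

**Lemma A.1.** *Let $p>0$ and $q$ be laws on a finite set $\mathcal X$ with $\|q/p\|_{k,p}\le cb$, where $b\ge1$. There are laws $\bar p>0$ and $\bar q$ on a finite set, and laws $K_y,K'_y$ on $\mathcal X$ indexed by that set, such that $K_y'$ lies in the ball around $K_y$ and*
$$\sum_y\bar p(y)K_y=p,\qquad\sum_y\bar q(y)K'_y=q,\qquad\|\bar q/\bar p\|_{k,\bar p}\le b .$$

*Proof.* Put $\ell=q/p$. If $\|\ell\|_{k,p}\le c$, a singleton suffices. Otherwise, for $y\in\mathcal X$ let
$$K_y=(1-t_y)p+t_y\delta_y,\qquad m_y=\mathbb E_{K_y}\ell,$$
with $t_y\in(0,1]$ chosen so that
$$\mathbb E_{K_y}\ell^k=c^km_y^k.\tag{5}$$
If $\ell(y)=0$, take $t_y=1$. If $\ell(y)>0$, the ratio $\|\ell\|_{k,K_y}/m_y$ is continuous in $t_y$, exceeds $c$ at $0$ and equals $1$ at $1$, so a suitable $t_y$ exists.

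Let $\bar p(y)$ be proportional to $p(y)/t_y$. Since
$$\sum_y\frac{p(y)}{t_y}K_y=\Big(\sum_y\frac{p(y)}{t_y}-1\Big)p+p,$$
we have $\sum_y\bar p(y)K_y=p$. Put $\bar q(y)=\bar p(y)m_y$ and $K'_y=\ell K_y/m_y$, with $K'_y=K_y$ when $m_y=0$. Then $\sum_y\bar q(y)K_y'=\ell p=q$. By (5), $K_y'$ lies in the ball around $K_y$, and
$$\sum_y\bar p(y)m_y^k=c^{-k}\,\mathbb E_p\ell^k\le b^k.\qquad∎$$

### A.2 Proof of Theorem 3.2

**Necessity.** Let $\widehat L_t$ be the likelihood ratio of the complete path, including hidden states. The row constraints make $(c^{-t}\widehat L_t)^k$ a supermartingale starting at $1$ under the unperturbed refinement. Also $L_t=\mathbb E[\widehat L_t\mid s_0,\dots,s_t]$. Jensen's inequality on each event $\{\tau=t\}$, followed by optional stopping, gives
$$\mathbb E(c^{-\tau}L_\tau)^k\le\mathbb E(c^{-\tau}\widehat L_\tau)^k\le1 .$$

**Sufficiency.** Work on the tree of histories $h=(s_0,\dots,s_t)$, $t\le T$, of positive $\mathbb P$-probability. Let $P_h$ and $P'_h$ be the next-state laws under $\mathbb P$ and $\mathbb Q$, with $P'_h=P_h$ when $\mathbb Q(h)=0$. Define $b(h)=1$ at depth $T$, and at smaller depths
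$$b(h)=\max\Big\{1,\ c^{-1}\Big\|\,s'\mapsto\frac{P'_h(s')}{P_h(s')}\,b(hs')\Big\|_{k,P_h}\Big\}.$$
This is backward induction for the stopping problem that defines $N$. Hence $b(s_0)=N(L)=1$.

We construct, backward in time, laws $p_h>0$ and $q_h$ on finite sets $\mathcal Y_h$ with $\|q_h/p_h\|_{k,p_h}\le b(h)$. At depth $T$ use singletons. At an earlier $h$, consider the laws
$$p(s',y')=P_h(s')p_{hs'}(y'),\qquad q(s',y')=P_h'(s')q_{hs'}(y').\tag{6}$$
They satisfy $\|q/p\|_{k,p}\le c\,b(h)$. Lemma A.1 supplies $p_h$, $q_h$ and laws $K_{h,y},K'_{h,y}$. At the root, $\|q_h/p_h\|_{k,p_h}\le1=\|q_h/p_h\|_{1,p_h}$, which forces $q_h=p_h$.

The hidden states are the pairs $(h,y)$ with $y\in\mathcal Y_h$, together with a blank symbol. From $s_0$, start at the root with $y\sim p_{s_0}$. From any other state, start blank.

Suppose the hidden state is $(h,y)$ with depth below $T$, the recorded state is the last entry of $h$, and the action is $\pi(h)$. Then draw $(s',y')\sim K_{h,y}$ and move to $(s',(hs',y'))$. In every other case, draw $s'\sim P_{s,a}$ and make the hidden state blank.

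A behavior policy chooses its action independently of $y$, given the recorded history. By (6) and induction, as long as the actions have agreed with $\pi$ and $t\le T$, the conditional law of $y$ given that history is $p_h$. Otherwise the hidden state is blank. In both cases the next recorded state has law $P_{s,a}$, so we have built a refinement.

Replacing each $K_{h,y}$ by $K'_{h,y}$ is a perturbation. Since $q_{s_0}=p_{s_0}$, the same induction shows that under $\pi$ the conditional law of $y$ is now $q_h$, and that of the next state is $P_h'$. The recorded law is therefore $\mathbb Q$. ∎

### A.3 Proof of Corollary 3.3

The two inequalities follow from Theorem 3.2 and $0\le G-G_T\le\gamma^TM$.

Always $V^\pi_{\mathcal R}\le V^\pi_{\rm nom}$. To approach this bound, let the initial hidden state contain a clock and an independent draw from $P_{s,a}$ for each $(t,s,a)$ with $t<T$. The first $T$ transitions are then deterministic and cannot be perturbed. Hence $V_{\mathcal R}^\pi\ge V^\pi_{\rm nom}-\gamma^TM$.

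Finally, choosing between two refinements by an initial hidden coin averages their robust values. The set of values is therefore convex. ∎

## B The Bellman Equation

### B.1 Duality for a Fixed Policy

For a policy $\pi$ started at $s$, define
$$\Lambda_T^\pi(s,\eta)=\max\big\{\mathbb E[L_T(\eta-G_T)]:L\text{ a nonnegative martingale},\ N(L)\le1\big\}.$$
Here $L_0$ may be any number in $[0,1]$. Directly from the definition, $\Lambda^\pi_T\in\mathcal L$ and $\Lambda_0^\pi=\eta_+$.

Truncating a martingale, or extending it as a constant, preserves $N\le1$. Hence $|\Lambda^\pi_{T'}-\Lambda_T^\pi|\le\gamma^TM$ for $T'\ge T$, and there is a uniform limit $\Lambda^\pi\in\mathcal L$. Restricting to $L_0\in\{0,1\}$ gives
$$\Lambda^\pi(s,\eta)\ge(\eta-\underline V^\pi(s))_+.\tag{7}$$

**Lemma B.1.** *Let $a$ be the first action of $\pi$ at $s$, let $r=r(s,a)$, and let $\pi'$ be the continuation policy. Then*
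$$\Lambda^\pi_T(s,\eta)=\min_\theta\big\{(\eta-r-\gamma\theta)_++\gamma c\|\Lambda^{\pi'}_{T-1}(\cdot,\theta)\|_{k_*,P_{s,a}}\big\},\tag{8}$$
$$v^\pi_T(s)=r+\gamma\max_\theta\big\{\theta-c\|\Lambda^{\pi'}_{T-1}(\cdot,\theta)\|_{k_*,P_{s,a}}\big\}.\tag{9}$$
*The same identities hold for the limits $\Lambda^\pi$, $\Lambda^{\pi'}$ and $\underline V^\pi$.*

*Proof.* A martingale $L$ is determined by its restrictions $L^{s'}$ to the subtrees $\{s_1=s'\}$. Separating $\tau=0$ from $\tau\ge1$ gives
$$N(L)=\max\big\{L_0,\ c^{-1}\|N(L^{s'})\|_{k,P_{s,a}}\big\}.$$
Let $\mathcal C$ be the compact convex set of nonnegative martingales with $\|N(L^{s'})\|_{k,P_{s,a}}\le c$. It contains every constant in $[0,c]$. Since $c>1$, Lagrange duality holds on $\mathcal C$, with an optimal multiplier, for either constraint $L_0\le1$ or $L_0=1$.

For a multiplier $\lambda$, put $\theta=(\eta-\lambda-r)/\gamma$. Homogeneity on each subtree and Hölder's inequality give
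$$\max_{L\in\mathcal C}\big\{\mathbb E[L_T(\eta-G_T)]-\lambda L_0\big\}
=\gamma\max_{b\ge0,\ \|b\|_k\le c}\mathbb E\big[b(s')\Lambda_{T-1}^{\pi'}(s',\theta)\big]
=\gamma c\|\Lambda^{\pi'}_{T-1}(\cdot,\theta)\|_{k_*}.$$
Adding $\lambda$ and minimizing over $\lambda\ge0$ yields (8) restricted to $\theta\le(\eta-r)/\gamma$. Larger $\theta$ cannot lower the minimum, because $\Lambda^{\pi'}_{T-1}$ is nondecreasing. Taking $\eta=0$ and minimizing over all real $\lambda$ yields (9). The limiting identities follow from uniform convergence and Corollary 3.3. ∎

### B.2 Proof of Theorem 3.4

**Invariance.** Let $\Lambda\in\mathcal L$. The expression in braces in (2) equals $(\eta-r)_+$ at $\theta=0$ and is no smaller for $\theta<0$. For $\theta>\bar\eta$ it is at least
$$(\eta-r)_+-\gamma\theta+\gamma c(\theta-M)>(\eta-r)_+.$$
So the minimum is attained in $[0,\bar\eta]$. Likewise, all maximizers in (3) lie in $[0,\bar\eta]$. For every $\theta$, the expression in (2) is at least
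$$(\eta-r-\gamma\theta)_++\gamma(\theta-M)_+\ge(\eta-M)_+.$$
Minima preserve monotonicity and the Lipschitz bound, so $\mathcal B\Lambda\in\mathcal L$.

**Contraction.** Replacing $\theta$ by $\theta-d$ shows that
$$\Lambda_1(s,\eta)\le\Lambda_2(s,\eta+d)\ \ \forall s,\eta\quad\Longrightarrow\quad\mathcal B\Lambda_1(s,\eta)\le\mathcal B\Lambda_2(s,\eta+\gamma d)\ \ \forall s,\eta.\tag{10}$$
Any two members of $\mathcal L$ satisfy the hypothesis with $d=M$. By the Lipschitz bound, $\|\mathcal B^T\Lambda_1-\mathcal B^T\Lambda_2\|_\infty\le\gamma^TM$. Thus all orbits converge uniformly to one limit $\Lambda^\star$. Since $\mathcal B$ is continuous in the uniform norm, this limit is the unique fixed point.

**Optimality.** Induction in (8) gives $\Lambda_T^\pi\ge\mathcal B^T(\eta_+)$ for every $\pi$. Hence $\Lambda^\pi\ge\Lambda^\star$, and (9) gives $\underline V^\pi(s)\le\max_a\underline Q(s,a)$.

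Let $\pi_\eta$ be the policy that follows the minimizing rule from the stored number $\eta$. We claim that
$$\Lambda_T^{\pi_\eta}(s,\eta-\gamma^TM)\le\Lambda^\star(s,\eta).$$
For $T=0$ this is $(\eta-M)_+\le\Lambda^\star(s,\eta)$. For the induction step, let $(a,\theta)$ be the chosen minimizer. The continuation policy is $\pi_\theta$, and using $\theta-\gamma^{T-1}M$ in (8) proves the claim.

In the limit, $\Lambda^{\pi_\eta}(\cdot,\eta)\le\Lambda^\star(\cdot,\eta)$. By (9), the policy in the theorem attains $\max_a\underline Q(s,a)$. ∎

### B.3 Proof of Theorem 3.5

We drop the superscript $\pi$. First,
$$\Lambda(s,\eta)=0\iff\eta\le W(s).\tag{11}$$
Indeed, if $\eta\le W(s)$, then $G_T\ge\eta-\gamma^TM$ almost surely, so $\Lambda_T(s,\eta)\le\gamma^TM$. Conversely, suppose $\Lambda(s,\eta)=0$. Then (8) supplies $\theta\in[0,\bar\eta]$ with $\eta\le r(s)+\gamma\theta$ and $\Lambda(s',\theta)=0$ for every successor $s'$. Iterating along any path shows that its return is at least $\eta$.

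**Necessity.** Let $U=\{s:\underline V(s)=V(s)\}$. For $s\in U$, let $\eta(s)$ be the smallest maximizer of $\theta-c\|\Lambda(\cdot,\theta)\|_{k_*,P(s,\cdot)}$.

By (7), $\Lambda(\cdot,\theta)\ge(\theta-V)_+$. Comparing (9) with (1) therefore shows that $\eta(s)$ is dual optimal and that, for every successor $s'$,
$$\Lambda(s',\eta(s))=(\eta(s)-V(s'))_+ .$$
If this number is zero, (11) gives $\eta(s)\le W(s')$. Otherwise let $\theta$ minimize the limiting form of (8) at $(s',\eta(s))$. Then
$$\begin{aligned}
\eta(s)-V(s')&=(\eta(s)-r(s')-\gamma\theta)_++\gamma c\|\Lambda(\cdot,\theta)\|_{k_*,P(s',\cdot)}\\
&\ge\eta(s)-r(s')-\gamma\big\{\theta-c\|\Lambda(\cdot,\theta)\|_{k_*,P(s',\cdot)}\big\}\\
&\ge\eta(s)-\underline V(s')\\
&\ge\eta(s)-V(s').
\end{aligned}$$
All three inequalities are equalities. The third gives $s'\in U$. The second says that $\theta$ is a maximizer at $s'$, so $\theta\ge\eta(s')$. The first gives $\eta(s)\ge r(s')+\gamma\theta$. This proves (4).

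**Sufficiency.** We show by induction on $T$ that, for all $s\in U$ and all successors $s'$,
$$\Lambda_T(s',\eta(s)-\gamma^TM)\le(\eta(s)-V(s'))_+ .$$
The case $T=0$ holds because $V\le M$. If $\eta(s)\le W(s')$, the left side is zero. Otherwise use $\theta=\eta(s')-\gamma^{T-1}M$ in (8). By (4), the induction hypothesis and dual optimality at $s'$, the left side is at most
$$\eta(s)-r(s')-\gamma\eta(s')+\gamma c\|(\eta(s')-V)_+\|_{k_*,P(s',\cdot)}=\eta(s)-V(s').$$
Letting $T\to\infty$ and using $\theta=\eta(s_0)$ in (9) gives $\underline V(s_0)\ge V(s_0)$. ∎

## C Convergence of Algorithm 1

Suppose $(\theta-M)_+^{k_*}\le Z(s,a,\theta)\le\theta^{k_*}$ for all entries. The invariance argument in Appendix B.2 gives $\Lambda_Z\in\mathcal L$, so the update preserves these bounds.

Once a pair has been visited, each of its entries is the average of its past targets. The conditional mean of a target is $\mathbb E_{P_{s,a}}\Lambda_Z(s',\theta)^{k_*}$, which is continuous and nondecreasing in $Z$. Let $Z^+$ and $Z^-$ be the entrywise upper and lower limits of the tables, and put $\Lambda^\pm=\Lambda_{Z^\pm}$. The strong law for bounded martingale differences, applied along the visits to each pair, gives almost surely
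$$Z^+(s,a,\theta)^{1/k_*}\le\|\Lambda^+(\cdot,\theta)\|_{k_*,P_{s,a}},\qquad Z^-(s,a,\theta)^{1/k_*}\ge\|\Lambda^-(\cdot,\theta)\|_{k_*,P_{s,a}}.\tag{12}$$

The second inequality implies $\Lambda^-\ge\mathcal B\Lambda^-$. Iterating gives $\Lambda^-\ge\Lambda^\star$, and (12) then yields $\limsup_n Q_n\le\underline Q$.

For the other direction, round a minimizer of (2) down to $\Theta$. The first inequality in (12) gives
$$\Lambda^+(s,\eta)\le\mathcal B\Lambda^+(s,\eta+\gamma\Delta).$$
By (10), a bound $\Lambda^+(s,\eta)\le\Lambda^\star(s,\eta+d)$ for all $s,\eta$ implies the same bound with $\gamma(d+\Delta)$ in place of $d$. Starting from $d=M$ and iterating, we obtain it for $d=\gamma\Delta/(1-\gamma)$.

Let $\theta^\star$ maximize (3). If $\theta^\star\ge d$, round $\theta^\star-d$ down to $\Theta$ and use this point in the definition of $Q_n$. By (12),
$$\liminf_n Q_n\ge\underline Q-\gamma(d+\Delta)=\underline Q-d.$$
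If $\theta^\star<d$, the point $0$ gives $Q_n\ge r\ge\underline Q-\gamma d$. This proves Theorem 3.6. ∎

## D The Long-Horizon Expansion

We follow the return still needed to meet a target. A supermartingale shows that no adversary is likely to push the return below a suitable target. A change of measure then gives an adversary that holds the return to nearly that level. Constants may depend on the chain, on $(k,\rho)$ and on the test functions, but not on $\gamma$.

### D.1 A One-Step Expansion

Let $H>0$ be a right Perron vector of $e^{-\beta r(s)}P(s,s')$, and define the irreducible kernel
$$\widetilde P(s,s')=e^{-\beta r(s)-\psi(\beta)}P(s,s')H(s')/H(s).$$
The stationary mean and asymptotic variance of $r$ under $\widetilde P$ are $-\psi'(\beta)=g$ and $\psi''(\beta)=\sigma^2$.

Solve the Poisson equation $u=r-g+\widetilde Pu$, and put $\xi=u(s')-\widetilde Pu(s)$. Under $\widetilde P$ this is a martingale difference, and its conditional variance $\sigma^2(s)$ has stationary mean $\sigma^2$. We can therefore also solve
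$$w=\tfrac12(\sigma^2(\cdot)-\sigma^2)+\widetilde Pw.$$

Write $1-\gamma=\delta^3$. Along a path, update a target by $\eta_{t+1}=(\eta_t-r(s_t))/\gamma$, so that
$$G_t=\eta_0-\gamma^t\eta_t.\tag{13}$$
Attach to $(s,\eta)$ the coordinates
$$z=\eta-g\delta^{-3},\qquad x=\delta(z-u(s)).$$
For one step from $(s,\eta)$ to $(s',\eta')$, we have $z'=(z+g-r(s))/\gamma$. Hence
$$z'=z+g-r(s)+\delta^3z',\qquad x'-x=\delta(\delta^3z'-\xi).$$

Define
$$A(x)=\mathrm{Ai}\big(-(2\beta/\sigma^2)^{1/3}x\big),\qquad x_*=a_1\Big(\frac{\sigma^2}{2\beta}\Big)^{1/3},\qquad\mathcal D\varphi=\tfrac12\sigma^2\varphi''+\beta x\varphi .$$
Then $\mathcal DA=0$, $A>0$ on $(-\infty,x_*)$, and $A$ changes sign at $x_*$. The function $A$ and all its derivatives vanish at $-\infty$. We must prove that
$$\underline V^\pi=g\delta^{-3}+(x_*+o(1))\delta^{-1}.$$

**Lemma D.1.** *Suppose the first three derivatives of $\varphi$ are bounded on $(-\infty,x_*+2]$. Put*
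$$\Phi(s,x)=\varphi(x)+\delta^2w(s)\varphi''(x),\qquad F(s,\eta)=e^{\beta z}H(s)\Phi(s,x).$$
*Uniformly for $-2\delta^{-2}\le x\le x_*+1$, we have $x'-x=O(\delta)$ and*
$$\frac{e^\kappa\,\mathbb E_PF(s',\eta')}{e^{\beta z}H(s)}=e^{\beta\delta^2x+O(\delta^3)}\Big[\Phi(s,x)+\tfrac12\delta^2\sigma^2\varphi''(x)+O\big(\delta^3(1+|x|)\big)\Big].\tag{14}$$
*For $x$ in a fixed bounded set, the right side is $\Phi(s,x)+\delta^2\mathcal D\varphi(x)+O(\delta^3)$.*

*Proof.* In the stated range, $\delta^3z'=\delta^2x+O(\delta^3)=O(1)$, so $x'-x=O(\delta)$. Since $\kappa+\psi(\beta)+\beta g=0$, the left side of (14) equals $e^{\beta\delta^3z'}\mathbb E_{\widetilde P}\Phi(s',x')$. Taylor's formula and $\mathbb E_{\widetilde P}\,\xi=0$ give
$$\mathbb E_{\widetilde P}\Phi(s',x')=\varphi(x)+\delta^2\big(\tfrac12\sigma^2(s)+\widetilde Pw(s)\big)\varphi''(x)+O\big(\delta^3(1+|x|)\big).$$
The coefficient in parentheses is $w(s)+\frac12\sigma^2$. Expanding the exponential gives the last assertion. ∎

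Fix a small $\omega>0$ for the next two subsections.

### D.2 Lower Bound

Take $\varphi(x)=A(x+\omega)+\lambda$. For a sufficiently small fixed $\lambda>0$,
$$\mathcal D\varphi(x)=-\beta\omega A(x+\omega)+\beta\lambda x<0\qquad\text{for all }x\le x_*-2\omega .$$
For small $\delta$, the function $\Phi$ is bounded and at least $\lambda/2$ on $x\le x_*-\omega$.

We claim that, for small $\delta$,
$$e^\kappa\,\mathbb E_PF(s',\eta')\le F(s,\eta)\qquad\text{whenever }\eta\ge0\text{ and }x\le x_*-2\omega.\tag{15}$$
Since $g\le1$, the condition $\eta\ge0$ puts $x$ in the range of Lemma D.1. By (14), the ratio of the two sides of (15) is at most $\exp(\beta\delta^2x+C\delta^2+C\delta^3|x|)$. This is at most one when $x\le-R$, for a large fixed $R$. On $[-R,x_*-2\omega]$, the function $\mathcal D\varphi$ is bounded above by a negative constant, and the last assertion of the lemma applies. This proves (15).

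Choose $\eta_0$ so that $x_0=x_*-3\omega$. Then
$$\eta_0=g\delta^{-3}+(x_*-3\omega)\delta^{-1}+O(1)>0.$$
Let $\tau$ be the first time that $\eta_t<0$ or $x_t>x_*-2\omega$, and let $E=\{\tau<\infty,\ x_\tau>x_*-2\omega\}$.

Steps of $x$ are $O(\delta)$, so $F$ remains positive up to and including time $\tau$. By (15), $e^{\kappa(t\wedge\tau)}F_{t\wedge\tau}$ is a positive $\mathbb P$-supermartingale. On $E$ we have $F_\tau\ge C^{-1}e^{\beta\omega/\delta}F_0$. Therefore
$$\mathbb E_{\mathbb P}[e^{\kappa\tau};E]\le Ce^{-\beta\omega/\delta}.$$

Let $\mathbb Q$ arise from any perturbation of any refinement. Theorem 3.2, Hölder's inequality and $c^{k_*}=e^\kappa$ give, for every $T$,
$$\mathbb Q(E,\tau\le T)\le\|c^{-(\tau\wedge T)}L_{\tau\wedge T}\|_{k,\mathbb P}\;\big(\mathbb E_{\mathbb P}[e^{\kappa\tau};E]\big)^{1/k_*}\le Ce^{-\beta\omega/(k_*\delta)}.$$
Outside $E$, either $\eta_\tau<0$ or $\eta_t$ stays bounded forever. In both cases (13) gives $G\ge\eta_0$. Since $G\ge0$ and $\eta_0=O(\delta^{-3})$,
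$$\underline V^\pi\ge g\delta^{-3}+(x_*-3\omega)\delta^{-1}-O(1).\tag{16}$$

### D.3 Upper Bound

Now take $\varphi(x)=A(x-\omega)+\lambda x$, with $\lambda>0$ so small that $\varphi(x_*+2\omega)<0$. Choose $x_-<0$ with $\varphi(x_-)<0$, and let $I=[x_-,x_*+2\omega]$. We have $\varphi(x_*)>0$ and
$$\mathcal D\varphi=\beta\omega A(x-\omega)+\beta\lambda x^2=\beta\omega\varphi+\beta\lambda x(x-\omega).$$
The first expression is positive for $x<x_*+\omega$. The second is positive for $x\ge x_*+\omega$ when $\varphi\ge0$. Thus the compact set $\{x\in I:\varphi\ge0\}$ lies in the interior of $I$, and $\mathcal D\varphi>0$ on it.

Put $F^+=\max(F,0)\,\mathbf 1\{x\in I\}$. Where $F^+>0$ we have $\varphi\ge-C\delta^2$. For small $\delta$, such points lie a fixed distance from the ends of $I$, and $\mathcal D\varphi$ is bounded below there by a positive constant. Lemma D.1 gives
$$e^\kappa\,\mathbb E_PF^+(s',\eta')\ge F^+(s,\eta)\qquad\text{wherever }F^+(s,\eta)>0.\tag{17}$$

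At any point with $x=x_*$, we have $\sup F^+\le Ce^{2\beta\omega/\delta}F^+(s,\eta)$ for a constant $C\ge1$. Let
$$m=\big\lceil(2\beta\omega/\delta+\log C)/\kappa\big\rceil .$$
Define $\mathbb Q$ as follows. Leave the first $m$ transitions unchanged. At time $m$, choose $\eta_m$ so that $x_m=x_*$. From then on, update the target as before and use the transition law
$$q(s')=\frac{P(s,s')F^+(s',\eta')}{\mathbb E_PF^+(\cdot,\eta')}.$$
By (17) this is well defined, and $F^+$ stays positive $\mathbb Q$-almost surely. The likelihood ratio equals $1$ up to time $m$. For $t\ge m$, telescoping (17) gives
$$L_t\le e^{\kappa(t-m)}F_t^+/F_m^+\le e^{\kappa t}.$$
Since $c^k=e^{\kappa(k-1)}$, every bounded stopping time satisfies
$$\mathbb E_{\mathbb P}(c^{-\tau}L_\tau)^k=\mathbb E_{\mathbb P}\big[L_\tau(e^{-\kappa\tau}L_\tau)^{k-1}\big]\le1.$$
Corollary 3.3 now gives $\underline V^\pi\le\mathbb E_{\mathbb Q}G$.

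Under $\mathbb Q$, $x_t$ stays in $I$ from time $m$ on, so $\eta_t$ stays bounded. By (13), the return from time $m$ is exactly $\eta_m$. Hence $G\le m+\eta_m$, and
$$\underline V^\pi\le g\delta^{-3}+(x_*+2\beta\omega/\kappa)\delta^{-1}+O(1).\tag{18}$$

Letting $\delta\to0$ and then $\omega\to0$ in (16) and (18) proves Theorem 4.1. ∎
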